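# Comparing Free Energies of Parameter-Rich Problems: Quadratic Assignment Is Linear Assignment up to a Factor √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of a noisy optimization problem determines both its optimal cost and the stability of its Gibbs posterior. Buhmann, Dumazert, Gronskiy and Szpankowski conjectured that for *parameter-rich* problems it depends on one number, the variance of the cost of a uniformly random solution. We show that for pairwise costs it is determined by the same variance taken under *all mean-field posteriors*, and that it is monotone in these variances. This comparison inequality allows arbitrary constraints and a growing number of labels, and it needs no convexity. It implies that the free energy of every parameter-rich quadratic assignment problem lies between those of an explicit linear assignment problem at inverse temperatures $\beta$ and $\sqrt2\beta$. Both constants are optimal. When the distance matrix has a spread-out spectrum we find the exact asymptotics, a sum of Random Energy Models given by a load balancing problem. This proves the conjectured formula for quadratic assignment with two random matrices and refutes it in general. For every bounded distance matrix, a polynomial-time algorithm attains nearly two thirds of the optimal gain over a random solution, up to a small additive error.

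*Keywords:* Free energy, Gaussian comparison, Quadratic assignment, Mean-field posterior, Random energy model, Posterior agreement

## 1. Introduction

### 1.1. Overview

When the weights of a combinatorial problem are noisy, a single minimizer says little about the next instance, and it is natural to report a Gibbs posterior over solutions. The quality and the stability of this posterior can both be read from the free energy. In particular, the free energy determines the posterior agreement of Buhmann (2010), a score for choosing the temperature.

Buhmann et al. (2018) call a problem *parameter rich* if the logarithm of the number of solutions is small compared with the number of weights in a solution. All solutions then have the same cost to first order (Frenk et al., 1985; Szpankowski, 1995), so the question is the second-order term. They identified this term for two problems, where it is that of the Random Energy Model (REM) of Derrida (1981), and conjectured a formula for the whole class.

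The central example is the Quadratic Assignment Problem (QAP) with random weights and a given distance matrix $A$. It contains graph partitioning and subgraph selection. Paul et al. (2011) argued by the replica method that its optimum depends on the weights only through their mean and variance. They left the dependence on $A$ undetermined. We determine it within an optimal constant factor in general, and exactly for a large class of matrices.

### 1.2. Notation and setting

A solution gives a label $c_i$ from a finite set $\Sigma$ to each of $n$ *sites*. The feasible set $\mathcal C\subseteq\Sigma^n$ is arbitrary, and $m=|\mathcal C|$. A *pairwise cost* is a function
$$R(c)=\sum_i W_i\cdot\phi_i(c_i)+\sum_{i<j}W_{ij}\cdot\phi_{ij}(c_i,c_j),\qquad c\in\Sigma^n. \tag{1}$$
Here the $\phi$'s are deterministic functions with values in Euclidean spaces, and $|\phi_{ij}|\le1$. The coordinates of the vectors $W$ are the *weights*. They are independent, with mean $0$ and variance $1$.

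**Definition 1.** The *free energy* and the *optimal gain* of $R$ are
$$F_R(\beta)=\mathbb E\log\sum_{c\in\mathcal C}e^{-\beta R(c)},\qquad \Gamma_R=-\mathbb E\min_{c\in\mathcal C}R(c).$$

We use two standard facts. The second holds for Gaussian weights when $\operatorname{Var}R(c)\le N$ on $\mathcal C$:
$$\beta\Gamma_R\le F_R(\beta)\le\beta\Gamma_R+\log m,\qquad 0\le \frac{dF_R}{d\beta}\le\Gamma_R\le\sqrt{2N\log m}. \tag{2}$$

Suppose two instances arise by adding independent Gaussian noise of variance $\gamma^2$ to common Gaussian weights. Their Gibbs posteriors $p'_\beta,p''_\beta$ have expected log-posterior agreement
$$\mathbb E\log\Big(m\sum_cp'_\beta(c)p''_\beta(c)\Big)=\log m+F_R\big(\beta\sqrt{4+2\gamma^2}\big)-2F_R\big(\beta\sqrt{1+\gamma^2}\big). \tag{3}$$

### 1.3. The variance of the cost under a posterior

**Definition 2.** For a distribution $\mu$ on $\Sigma^n$, let $\mathcal V_R(\mu)=\mathbb E_W\operatorname{Var}_{c\sim\mu}R(c)$. For a distribution $\nu$ on $\mathcal C$, let $\bar\nu$ be the product of its $n$ one-site marginals. We call $\bar\nu$ a *mean-field posterior*. It need not be supported on $\mathcal C$.

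Writing $\operatorname{Var}\phi=\mathbb E|\phi-\mathbb E\phi|^2$ for vectors, we have
$$\mathcal V_R(\mu)=\sum_i\operatorname{Var}_\mu\phi_i+\sum_{i<j}\operatorname{Var}_\mu\phi_{ij}. \tag{4}$$

The normalized free energy of the REM is
$$\varphi(b)=\begin{cases}1+b^2/2,&0\le b\le\sqrt2,\\ \sqrt2\,b,&b\ge\sqrt2.\end{cases}$$
Let $N$ be the variance of the cost of one solution. Assume $\log m=o(N)$ and put $\beta=\hat\beta\sqrt{\log m/N}$. Conjecture 1 of Buhmann et al. (2018), with their proposed coefficient, reads
$$\frac{F_R(\beta)}{\log m}\to\varphi(\alpha\hat\beta),\qquad \alpha^2=\lim\frac{\mathcal V_R(\text{uniform on }\mathcal C)}{N}. \tag{5}$$
Their statement has $\alpha\ge1$, while their coefficient is at most $1$. We allow any $\alpha\geq 0$.

### 1.4. Earlier work on the free energy

With a fixed number of labels, the problems above include mean-field vector spin glasses. Convex models obey a Parisi formula (Panchenko, 2018), and Mourrat (2023) proved a one-sided bound without convexity. Non-convex multi-species models have recently been solved (Chen et al., 2026; Boursier and Mourrat, 2026; see also arXiv:2612.24240).

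The closest comparison results are those of Issa (2024) and Bates and Sohn (2025). They exploit the positivity of overlaps, which goes back to Talagrand (2003). These arguments concern an overlap of fixed dimension. In the QAP, the overlap of two solutions is an $n\times n$ permutation matrix, which is in general neither symmetric nor positive semidefinite.

Our proof combines Gaussian interpolation, as in Chatterjee (2005), with the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). The interpolated functional is modelled on the cascades of Ruelle (1987). Conditioning on cascade levels has also been used recently in place of the Ghirlanda–Guerra identities; see Engler and Ko (2026) and the references there. Our levels are random sets of pinned sites. The new step is Lemma 6, which does not depend on the number of labels.

Our exact formula is related to the nonhierarchical generalized REM of Bolthausen and Kistler (2006), which has a fixed number of variables. Cheng et al. (2023) treat extremal copies of a fixed graph. Lee et al. (2025) use subgraph densities in a related inference problem. Du et al. (2025) determine the optimal alignment of two independent random graphs.

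### 1.5. Contributions and structure of this paper

The main contributions are a comparison inequality that needs checking only on mean-field posteriors (Theorem 1), sharp bounds for all parameter-rich assignment problems (Theorem 2), and an exact formula (Theorem 3) that settles (5). Section 2 states and discusses the results, and Sections 3–5 prove them. Section 6 lists what remains open. The appendices treat non-Gaussian weights and the algorithm.

## 2. Main Results

### 2.1. Quadratic and linear assignment problems

Fix multiplicities $n_x\ge1$, $x\in\Sigma$, with sum $n$ and $|\Sigma|\ge2$. Let $\mathcal C$ consist of the solutions that use each label $x$ exactly $n_x$ times. An *assignment problem* has cost
$$R(c)=\sum_{i<j}W_{ij}\cdot\psi(c_i,c_j),$$
where $|\psi|\le1$ and $\psi(x,y)\cdot\psi(x',y')=\psi(y,x)\cdot\psi(y',x')$. Define
$$K_{xx'}=\frac12\sum_yn_y\,\psi(x,y)\cdot\psi(x',y),\qquad N=\sum_xn_xK_{xx}. \tag{6}$$
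The associated *linear assignment problem* has the same feasible set and the cost
$$L(c)=\sum_ig_i(c_i),\qquad g_1,\dots,g_n\ \text{independent }\mathcal N(0,K). \tag{7}$$
On $\mathcal C$ we have $\operatorname{Var}R(c)\le N=\operatorname{Var}L(c)$.

**Quadratic assignment.** All $n_x$ equal $1$, and $A\in[-1,1]^{n\times n}$ has zero diagonal. The cost $\sum_{i\ne j}V_{ij}A_{c_ic_j}/\sqrt2$ corresponds to $\psi(x,y)=(A_{xy},A_{yx})/\sqrt2$. Here $K=(AA^\top+A^\top A)/4$.

**Lawler's QAP.** For $x\neq y$, replace the numbers $A_{xy}$ by orthonormal vectors. Then $K=\frac{n-1}2I$.

**Minimum bisection.** There are two labels of multiplicity $n/2$, and $\psi(x,y)=\mathbf 1\{x\ne y\}$. Here $K=\frac n4I$.

**Placement problems.** The labels $1,\dots,k$ are used once each, with $\psi(x,x)=0$. The other $n-k\ge0$ sites get a blank label $0$, with $\psi(0,\cdot)=0$. Both versions of the QAP are placement problems with $k=n$. If $\psi$ is the adjacency matrix of a graph, the task is to find its lightest copy in a weighted complete graph. The graph $K_{d,d}$ gives sparse minimum bisection.

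### 2.2. Comparison, sharp bounds and exact asymptotics

The first theorem is non-asymptotic. We write $H$ for Shannon entropy.

**Theorem 1 (Mean-field comparison).** *Let $R,R'$ be pairwise costs with Gaussian weights and the same feasible set $\mathcal C$. Let $0<\Lambda\le N$ and $\tau\ge0$. Suppose that $\operatorname{Var}R(c)\le N$ on $\mathcal C$, and that every mean-field posterior satisfies*
$$H(\bar\nu)\le\Lambda,\qquad \mathcal V_R(\bar\nu)\le\mathcal V_{R'}(\bar\nu)+\tau N.$$
*Put $\delta=\Lambda/N$. Then for all $\varepsilon\in(0,1]$ and $\beta\ge0$,*
$$F_R(\beta)\le F_{R'}\big((1+2\varepsilon)\beta\big)+(\Lambda+\beta^2N)\,\delta^{\varepsilon^2/8}+\tau\beta^2N, \tag{8}$$
$$\Gamma_R\le(1+2\varepsilon)\Gamma_{R'}+3\sqrt{N\Lambda\,(\tau+\delta^{\varepsilon^2/8})}. \tag{9}$$

For assignment problems one can take $\Lambda\sim\log m$ (Lemma 8), so $\delta\to0$ is exactly parameter richness. The next results use the following assumptions.

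**Common Setting.** *We consider a sequence of assignment problems with $n\to\infty$. The labels, the multiplicities and $\psi$ may all depend on $n$. We assume:*

(A) *$\log m=o(N)$, and $\beta=\hat\beta\sqrt{\log m/N}$ with $\hat\beta$ bounded;*

(B) *every weight satisfies $\mathbb Ee^{t_0|W|}\le C_0$, for fixed $t_0,C_0>0$.*

**Theorem 2 (Quadratic versus linear assignment).** *In the Common Setting,*
$$F_L(\beta)-o(\log m)\ \le\ F_R(\beta)\ \le\ F_L(\sqrt2\,\beta)+o(\log m), \tag{10}$$
$$\Gamma_L-o\big(\sqrt{N\log m}\big)\ \le\ \Gamma_R\ \le\ \sqrt2\,\Gamma_L+o\big(\sqrt{N\log m}\big). \tag{11}$$
*Neither of the constants $1$ and $\sqrt2$ can be improved.*

For a placement problem put $b_{xy}=|\psi(x,y)|^2$, so that $N=\sum_{x<y}b_{xy}$. An *orientation* is a family $\theta_{xy}\ge0$ with $\theta_{xy}+\theta_{yx}=1$. It gives label $x$ the *load* $\ell_x(\theta)=\sum_y\theta_{xy}b_{xy}$. The *balanced loads* $\ell_1,\dots,\ell_k$ are the unique loads that minimize $\sum_x\ell_x(\theta)^2$ (Hajek, 1990). The normalized loads $t_x=k\ell_x/N$ have mean $1$.

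**Theorem 3 (Exact free energy).** *Consider placement problems in the Common Setting with $\|K\|_{\rm op}\le n^{o(1)}N/k$. Then*
$$\frac{F_R(\beta)}{\log m}=\frac1k\sum_{x=1}^k\varphi\big(\hat\beta\sqrt{t_x}\big)+o(1),\qquad \Gamma_R=\sum_{x=1}^k\sqrt{2\ell_x\log n}+o\big(\sqrt{N\log m}\big). \tag{12}$$

Since $\operatorname{tr}K=N$, the hypothesis compares the largest eigenvalue of $K$ with the average one. It holds whenever $k=n^{o(1)}$. It also holds for Lawler's QAP, and for every parameter-rich graph of maximum degree $n^{o(1)}$, including spanning graphs.

**Corollary 4 (The conjecture).**

(a) *Under the hypotheses of Theorem 3, $F_R(\beta)/\log m\to\varphi(\alpha\hat\beta)$ for all $\hat\beta$ if and only if the empirical distribution of the $t_x$ tends to the point mass at $\alpha^2$. In particular, no $\alpha$ works for two disjoint cliques on $d$ and $2d$ vertices with $\log n\ll d=n^{o(1)}$.*

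(b) *Let $V,A$ be independent matrices with i.i.d. entries, means $\mu_V,\mu_A$ and standard deviations $\sigma_V,\sigma_A>0$. Let $V$ satisfy (B) and let $A$ be sub-Gaussian. For $Z=\sum_\pi\exp(-\beta\sum_{i,j}V_{ij}A_{\pi(i)\pi(j)})$ and $\beta=\hat\beta\sqrt{\log n!}/n$,*
$$\frac{\mathbb E\log Z+\beta n^2\mu_V\mu_A}{\log n!}\to\varphi(\hat\beta\sigma_V\sigma_A).$$
*This is the conjectured formula, with the conjectured coefficient.*

For many distance matrices the gain is only of order $n^{3/2}$, below the error term in (11). The last theorem covers that scale.

**Theorem 5 (Arbitrary distance matrices).** *Let $\varepsilon>0$. There are $\xi>0$ and a randomized polynomial-time algorithm with the following properties. For every assignment problem with all $n_x=1$ and weights satisfying (B),*
$$(1-\varepsilon)\Gamma_L-O(n^{3/2-\xi})\le\Gamma_R\le(\sqrt2+\varepsilon)\Gamma_L+O(n^{3/2-\xi}), \tag{13}$$
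*and the output $\hat c$ satisfies $-\mathbb ER(\hat c)\ge(\frac23-\varepsilon)\Gamma_R-O(n^{3/2-\xi})$. The implied constants do not depend on $\psi$.*

### 2.3. Discussion of the results

First, the classical Sudakov–Fernique inequality requires $\mathcal V_R(\nu)\le\mathcal V_{R'}(\nu)$ for every distribution $\nu$ on $\mathcal C$. Theorem 1 replaces $\nu$ by $\bar\nu$. Applied in both directions, it shows that two parameter-rich problems on the same feasible set have the same free energy and posterior agreement if their mean-field variances agree up to $o(N)$. Thus (5) names the right quantity, but one distribution is not enough.

Second, the bounds of Theorem 2 can be evaluated efficiently. The optimum of a simulated instance of $L$ is a bipartite matching problem. Its partition function is proportional to a nonnegative permanent, which can be approximated in polynomial time (Jerrum et al., 2004).

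Third, parameter richness cannot be dropped. Let $\psi$ be the adjacency matrix of a perfect matching, with Gaussian weights. Then $K=I/2$ and $\Gamma_L\sim n\sqrt{\log n}$. Taking the best edge at each site shows $\Gamma_R\le n\sqrt{(\log n)/2}$, so (11) fails.

Fourth, inserting (12) into (3) gives the posterior agreement. Up to $o(\log m)$ it equals
$$\frac{\log m}k\sum_x\eta_\gamma\big(\hat\beta\sqrt{t_x}\big),\qquad \eta_\gamma(b)=1+\varphi\big(b\sqrt{4+2\gamma^2}\big)-2\varphi\big(b\sqrt{1+\gamma^2}\big).$$
The function $\eta_\gamma$ is the three-phase curve of Buhmann et al. (2018). In general each label contributes its own copy of that curve, on a temperature scale set by its load.

## 3. Proof of Theorem 1: Mean-Field Comparison

In ordinary Gaussian interpolation, the derivative of the free energy involves variances under the Gibbs posterior, which can be far from a product. We add a small entropy bonus to the free energy. The derivative then involves, up to a factor close to $1$, variances *conditional on the labels of many random sites*. These conditional distributions are nearly pairwise independent.

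Put $\kappa=\varepsilon^2/4\le1/4$ and $S=n\sqrt\delta$. Define the concave function $\zeta(t)=\min(1,t/S)^\kappa$, write $\zeta_s=\zeta(s)$, and set
$$a_s=\zeta_{s+1}-\zeta_s\quad(s\ge0),\qquad w_s=\zeta_s^{-1}-\zeta_{s+1}^{-1}\quad(s\ge1).$$
Both sequences vanish for $s\ge S$. The $a_s$ are nonincreasing and sum to $1$. For $s\ge r\ge1$,
$$\zeta_s\le(s/r)^\kappa\zeta_r,\qquad a_s\le\frac{\kappa\zeta_s}s,\qquad w_s\le\frac{\kappa}{s\,\zeta_{s+1}}. \tag{14}$$

Let $j_1,j_2,\dots$ be independent uniform sites, and let $c_{J_s}=(c_{j_1},\dots,c_{j_s})$. For $u:\mathcal C\to\mathbb R$ define
$$\Phi(u)=\max_\nu\Big\{\mathbb E_\nu u+H(\nu)+\sum_{s\ge1}w_s\,\mathbb E_JH_\nu(c_{J_s})\Big\}, \tag{15}$$
where $\nu$ ranges over distributions on $\mathcal C$. The average over the sites is inside the maximum, so the maximizer does not depend on them.

Subadditivity of entropy gives $\mathbb E_JH_\nu(c_{J_s})\le s\Lambda/n$. By (14), $\sum_ssw_s\le\kappa\sum_{1\le s<S}(S/s)^\kappa\le S$. The Gibbs variational principle therefore yields
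$$0\le\Phi(u)-\log\sum_ce^{u(c)}\le\sqrt\delta\,\Lambda. \tag{16}$$

The objective in (15) is strictly concave. Its maximizer $\nu$ has full support, because $H(\nu)$ has infinite inward slope at the boundary and the other terms are concave. We work in $L^2(\nu)$ and write $\Pi_s=\mathbb E_\nu[\,\cdot\mid c_{J_s}]$.

If $\mathbb E_\nu g=0$, the second derivative of $H_{(1+tg)\nu}(c_{J_s})$ at $t=0$ is $-\|\Pi_sg\|^2$. Hence the objective has Hessian $-\mathcal M$, where
$$\mathcal M(g)=\|g\|^2+\sum_{r\ge1}w_r\,\mathbb E_J\|\Pi_rg\|^2 .$$
By the implicit function theorem $\Phi$ is smooth, its gradient is $\nu$, and its Hessian is the dual form:
$$D^2\Phi(u)[f,f]=\chi(f):=\sup_{g:\ \mathbb E_\nu g=0}\big\{2\langle f,g\rangle-\mathcal M(g)\big\}. \tag{17}$$

Let $\nu_s$ be the conditional distribution of $c\sim\nu$ given $c_{J_s}$. Expectations involving $\nu_s$ are over both the sites and their labels.

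**Lemma 6.** *For every $\nu$ of full support and every $f:\mathcal C\to\mathbb R$,*
$$\frac{U(f)}{(1+\varepsilon)^2}\le\chi(f)\le U(f),\qquad\text{where }\ U(f)=\sum_{s\ge0}a_s\,\mathbb E\operatorname{Var}_{\nu_s}f .$$

*Proof.* We may assume $\mathbb E_\nu f=0$. The differences $\Delta_s=\Pi_s-\Pi_{s-1}$, $s\ge1$, are mutually orthogonal projections. Almost surely every site is eventually drawn, so they sum to the identity on centered functions. Put $d_s=\mathbb E\|\Delta_sf\|^2$. Then
$$\mathbb E\operatorname{Var}_{\nu_s}f=\sum_{p>s}d_p,\qquad U:=U(f)=\sum_{p\ge1}\zeta_pd_p .$$
For centered $g$ and each fixed sequence of sites,
$$\|g\|^2+\sum_rw_r\|\Pi_rg\|^2=\sum_s\zeta_s^{-1}\|\Delta_sg\|^2. \tag{18}$$
The upper bound follows by summing and averaging the inequalities
$$2\langle\Delta_sf,\Delta_sg\rangle-\zeta_s^{-1}\|\Delta_sg\|^2\le\zeta_s\|\Delta_sf\|^2 .$$

For the lower bound, take an independent sequence of sites $J'$, with projections $\Pi'_s$ and $\Delta'_s$. Put $\rho_s=f-\Pi'_sf$ and use the random test function
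$$g=\sum_{s\ge1}\zeta_s\Delta'_sf=\sum_{s\ge0}a_s\rho_s .$$
Then $\mathbb E\langle f,g\rangle=U$. Split $\Pi_rg=\Pi_r\Pi'_rg+\Pi_r(g-\Pi'_rg)$, and note that $\|\Pi_r\Pi'_rg\|\le\|\Pi'_rg\|$. Minkowski's inequality and (18) for $J'$ give
$$\sqrt{\mathbb E\mathcal M(g)}\le\sqrt U+\sqrt E,\qquad E=\sum_{r\ge1}w_r\,\mathbb E\|\Pi_r(g-\Pi'_rg)\|^2. \tag{19}$$
We show that $E\le\varepsilon^2U$.

Let $\Pi^\cup$ be the conditional expectation given both $c_{J_r}$ and $c_{J'_s}$. Then $\Pi_r\rho_s=\Pi_r(\Pi^\cup-\Pi'_s)f$. The sequence $J'_s$ followed by $J_r$ has the law of $J_{s+r}$, so
$$\mathbb E\|\Pi_r\rho_s\|^2\le\sum_{s<p\le s+r}d_p. \tag{20}$$
Next, $g-\Pi'_rg=\zeta_{r+1}\rho_r+\sum_{s>r}a_s\rho_s$. By (14),
$$\zeta_{r+1}+\sum_{s>r}a_s\sqrt{r/s}\le\zeta_{r+1}+\kappa\zeta_r\sum_{s>r}\frac{(r/s)^{1/4}}{s}\le2\zeta_{r+1}.$$
Apply the Cauchy–Schwarz inequality with these weights, and then use (14) and (20). This gives
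$$E\le\sum_{r\ge1}\frac{2\kappa}r\Big(\zeta_{r+1}\sum_{r<p\le2r}d_p+\sum_{s>r}\frac{\kappa\zeta_s}{\sqrt{rs}}\sum_{s<p\le s+r}d_p\Big).$$

We collect the coefficient of $d_p$. The first term contributes at most
$$2\kappa\zeta_p\sum_{p/2\le r<p}\frac1r\le2\kappa\zeta_p .$$
In the second term, each $r<p$ admits at most $r$ values of $s$, and they satisfy $p/2<s<p$. Its contribution is at most
$$2\kappa^2\zeta_p\sum_{r<p}\sqrt{\frac2{rp}}\le4\sqrt2\,\kappa^2\zeta_p\le2\kappa\zeta_p .$$
Hence $E\le4\kappa U=\varepsilon^2U$, and (19) gives $\mathbb E\mathcal M(g)\le(1+\varepsilon)^2U$. Insert $(1+\varepsilon)^{-2}g$ into (17) and average over $J'$ to obtain the lower bound. □

The next lemma transfers the hypothesis from product measures to the conditional distributions $\nu_s$.

**Lemma 7.** *Under the hypotheses of Theorem 1, every distribution $\nu$ on $\mathcal C$ satisfies*
$$\sum_sa_s\,\mathbb E\mathcal V_R(\nu_s)\le(1+\varepsilon)\sum_sa_s\,\mathbb E\mathcal V_{R'}(\nu_s)+2N\big(\tau+\delta^{\varepsilon^2/8}\big).$$

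*Proof.* If $|\phi|\le1$ and $p,q$ are probability vectors, then
$$\sqrt{\operatorname{Var}_p\phi}\le\big\|(\phi-\mathbb E_q\phi)\sqrt p\big\|_2\le\sqrt{\operatorname{Var}_q\phi}+2\|\sqrt p-\sqrt q\|_2 .$$
The same holds with $p$ and $q$ exchanged. Also $\|\sqrt p-\sqrt q\|_2^2\le D_{\rm KL}(p\|q)$.

Let $\mathcal I(\mu)=\sum_{i<j}I_\mu(c_i;c_j)$ be the total pairwise mutual information. By (4) and Minkowski's inequality,
$$\Big|\sqrt{\mathcal V_R(\mu)}-\sqrt{\mathcal V_R(\bar\mu)}\Big|\le2\sqrt{\mathcal I(\mu)},$$
and likewise for $R'$. For $\mu$ supported on $\mathcal C$, the hypothesis now gives
$$\sqrt{\mathcal V_R(\mu)}\le\sqrt{\mathcal V_{R'}(\mu)+\tau N}+4\sqrt{\mathcal I(\mu)} .$$
We also have $\mathcal V_R(\mu)\le N$. Therefore
$$\mathcal V_R(\mu)\le(1+\varepsilon)\big(\mathcal V_{R'}(\mu)+\tau N\big)+N\min\Big(1,\frac{32\,\mathcal I(\mu)}{\varepsilon N}\Big). \tag{21}$$

Put $h_s=\mathbb EH(\overline{\nu_s})$. Revealing one more uniform site gives
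$$h_s-h_{s+1}=\frac1n\sum_{i,j}\mathbb EI_{\nu_s}(c_i;c_j)\ge\frac2n\,\mathbb E\mathcal I(\nu_s).$$
Since $0\le h_s\le\Lambda$, it follows that $\sum_s\mathbb E\mathcal I(\nu_s)\le n\Lambda/2$.

Let $e_s\in[0,1]$ be the expectation of the minimum in (21) at $\mu=\nu_s$. Then $\sum_se_s\le16n\delta/\varepsilon$. The $a_s$ are the nonincreasing increments of the concave function $\zeta$, so
$$\sum_sa_se_s\le\zeta\Big(\sum_se_s\Big)\le\big(16\sqrt\delta/\varepsilon\big)^{\varepsilon^2/4}\le2\delta^{\varepsilon^2/8}.$$
Averaging (21) with the weights $a_s$ proves the lemma. □

We can now prove Theorem 1. Write $R=\sum_aW_af_a$ and $R'=\sum_bW'_bf'_b$, with all scalar weights independent. Then $\mathcal V_R(\mu)=\sum_a\operatorname{Var}_\mu f_a$, and similarly for $R'$. For every $\nu$ of full support, Lemmas 6 and 7 give
$$\sum_a\chi(f_a)\le(1+\varepsilon)^3\sum_b\chi(f'_b)+2N\big(\tau+\delta^{\varepsilon^2/8}\big).$$

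Put $\lambda=1+2\varepsilon$, so that $\lambda^2\ge(1+\varepsilon)^3$. Let $u_t=-\beta(\sqrt t\,R+\sqrt{1-t}\,\lambda R')$. The first two derivatives of $\Phi$ are bounded, so Gaussian integration by parts and (17) give
$$\frac d{dt}\mathbb E\Phi(u_t)=\frac{\beta^2}2\,\mathbb E\Big[\sum_a\chi(f_a)-\lambda^2\sum_b\chi(f'_b)\Big]\le\beta^2N\big(\tau+\delta^{\varepsilon^2/8}\big).$$
Integrating over $[0,1]$ and using (16) proves (8).

Finally, $\log m\le\Lambda$ by subadditivity of entropy. Thus (2) and (8) imply
$$\Gamma_R\le\lambda\Gamma_{R'}+\frac{2\Lambda}\beta+\beta N\big(\tau+\delta^{\varepsilon^2/8}\big).$$
Minimizing over $\beta$ proves (9). □

## 4. Proof of Theorem 2: Quadratic versus Linear Assignment

By Lemma 12 in Appendix A, we may assume Gaussian weights in the proofs of Theorems 2 and 3. Put $\Lambda=\sum_xn_x\log(n/n_x)$.

**Lemma 8.** *Every mean-field posterior has entropy at most $\Lambda$, and $\Lambda\sim\log m$.*

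*Proof.* The one-site marginals average to $(n_x/n)_x$, so the first claim follows from concavity of entropy.

The sequence $s(t)=\log t!-t\log t+t$ is increasing, and $s(t)\le1+\log t$. If $x_0$ is a most frequent label, then
$$0\le\Lambda-\log m=\sum_xs(n_x)-s(n)\le\sum_{x\ne x_0}(1+\log n_x).$$
This is $o(\Lambda)$, because $1+\log t=o(t\log(n/t))$ uniformly in $1\le t\le n/2$. □

For symmetric matrices $B,C$ indexed by $\Sigma$, define
$$[B,C]=\frac12\sum_{x,x',y,y'}B_{xx'}C_{yy'}\,\psi(x,y)\cdot\psi(x',y').$$
This form is symmetric and bilinear. It is nonnegative when $B,C\succeq0$, since then $B\otimes C\succeq0$. With $D=\operatorname{diag}(n_x)$ we have $[B,D]=\operatorname{tr}KB$.

Let $P_1,\dots,P_n$ be the marginals of a mean-field posterior, and put $Q=\sum_iP_iP_i^\top$. Since $D-Q=\sum_i(\operatorname{diag}P_i-P_iP_i^\top)$, we have $0\preceq Q\preceq D$.

**Lemma 9.** *Every mean-field posterior satisfies*
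$$0\le[D,D]-[Q,Q]-\mathcal V_R(\bar\nu)\le2\Lambda, \tag{22}$$
$$\mathcal V_L(\bar\nu)-2\Lambda\le\mathcal V_R(\bar\nu)\le2\,\mathcal V_L(\bar\nu). \tag{23}$$

*Proof.* Expanding gives $[D,D]-[Q,Q]=\frac12\sum_{i,j}\operatorname{Var}_{P_i\otimes P_j}\psi$. The terms with $i\ne j$ sum to $\mathcal V_R(\bar\nu)$. For the others,
$$\operatorname{Var}_{P_i\otimes P_i}\psi\le2\big(1-\|P_i\|_2^4\big)\le-4\log\|P_i\|_2^2\le4H(P_i).$$
This proves (22). Next, $\mathcal V_L(\bar\nu)=\operatorname{tr}K(D-Q)=[D-Q,D]$. Moreover,
$$[D,D]-[Q,Q]=[D-Q,D]+[D-Q,Q],\qquad 0\le[D-Q,Q]\le[D-Q,D].$$
Together with (22), this proves (23). □

Apply Theorem 1 to the pair $(L,R)$ with $\tau=2\delta$, and to the pair $(R,\sqrt2L)$ with $\tau=0$. By Lemma 8, $\delta\to0$. Let $\varepsilon\to0$ so slowly that $\delta^{\varepsilon^2/8}\to0$. By (2), the factor $1+2\varepsilon$ changes the free energies by $O(\varepsilon\log m)$ and the gains by $O(\varepsilon\sqrt{N\log m})$. This proves (10) and (11).

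It remains to show that the constants are optimal. By (2), a better constant in (10) would give a better one in (11) as $\hat\beta\to\infty$. So it suffices to consider (11).

*The constant $1$.* In Lawler's QAP the entries $g_i(x)$ are i.i.d. Greedy assignment gives $\Gamma_L\ge(1-o(1))\sqrt{2N\log m}$, while $\Gamma_R\le\sqrt{2N\log m}$ by (2).

*The constant $\sqrt2$.* Fix $q$ and take $q$ labels of multiplicity $n/q$. Let $u_x$ be the mean of a standard Gaussian on the $x$-th of $q$ equiprobable intervals. Take $\psi(x,y)=u_xu_y$; normalizing it by a constant does not affect $\Gamma_R/\Gamma_L$.

The vectors $u_c=(u_{c_i})_i$ have a common length, which is at most $\sqrt n$. We can write $L(c)=|u_c|\,(g\cdot u_c)/\sqrt2$ with $g$ standard Gaussian in $\mathbb R^n$. Hence $\Gamma_L\le n^{3/2}/\sqrt2$.

Up to diagonal terms of expected size $O(n)$, we have $R(c)=\frac12u_c^\top Wu_c$ with $W$ in the Gaussian orthogonal ensemble. Its extreme eigenvalues are $\pm(2+o(1))\sqrt n$, and its bottom eigenvector is uniform on the sphere. Scale this vector to length $\sqrt n$ and label the sites by the ranks of its coordinates. The resulting $u_c$ is within distance $(\varepsilon_q+o(1))\sqrt n$ of it with high probability, where $\varepsilon_q\to0$ as $q\to\infty$. Thus $\Gamma_R\ge(1-O(\varepsilon_q)-o(1))n^{3/2}$, and the ratio approaches $\sqrt2$. □

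## 5. Proof of Theorem 3: Matching Bounds for Placement Problems

Here $\log m\sim k\log n$. The free energy of a REM with $n$ states of variance $v$ is asymptotically
$$f_n(v)=\varphi\big(\sqrt{v/\log n}\big)\log n=\min_{0<z\le1}\Big(\frac{\log n}z+\frac{zv}2\Big).$$
Put $\Psi=\sum_xf_n(\beta^2\ell_x)$. We prove that $F_R(\beta)=\Psi+o(\log m)$. This gives the first part of (12), since $\varphi$ is Lipschitz and $\sum_x\sqrt{t_x}\le k$. The second part follows from (2) by letting $\hat\beta\to\infty$ after $n\to\infty$.

For $z\in(0,1]^k$ define
$$\mathcal D(z)=\sum_x\frac{\log n}{z_x}+\frac{\beta^2}2\sum_{x<y}b_{xy}\max(z_x,z_y).$$

**Lemma 10.** $F_R(\beta)\le\min_z\mathcal D(z)=\Psi$.

*Proof.* Let $\theta$ give the balanced loads. Then
$$\sum_xz_x\ell_x=\sum_{x<y}b_{xy}(\theta_{xy}z_x+\theta_{yx}z_y)\le\sum_{x<y}b_{xy}\max(z_x,z_y),$$
so $\Psi\le\mathcal D(z)$. If $b_{xy}>0$ and $\ell_x>\ell_y$, then $\theta_{xy}=0$ by minimality. The minimizer $z_x$ in $f_n(\beta^2\ell_x)$ is a nonincreasing function of $\ell_x$. For this choice of $z$ equality holds, so $\min\mathcal D=\Psi$.

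Now fix $z$, order the labels so that $z_1\le\dots\le z_k$, and place them in this order. Let $E_x$ be the cost of the pairs $\{y,x\}$ with $y<x$. Given the sites $i_1,\dots,i_x$ of the first $x$ labels, let $Z_x$ be the partition function of the remaining costs. Thus $Z_k=1$ and $Z_{x-1}=\sum_{i_x}e^{-\beta E_x}Z_x$.

For fixed sites, $E_x$ and $Z_x$ depend on disjoint sets of weights. Write $\|Z\|_z=(\mathbb EZ^z)^{1/z}$. Subadditivity of $t\mapsto t^{z_x}$ gives
$$\log\|Z_{x-1}\|_{z_x}\le\frac{\log n}{z_x}+\frac{\beta^2z_x}2\sum_{y<x}b_{xy}+\max_{i_x}\log\|Z_x\|_{z_x}.$$
Since $\|Z_x\|_{z_x}\le\|Z_x\|_{z_{x+1}}$, this can be iterated. We obtain $\mathbb E\log Z_0\le\log\|Z_0\|_{z_1}\le\mathcal D(z)$. □

For the lower bound we need a nearly optimal orientation of a simple form.

**Lemma 11.** *Let $\omega\in(0,1)$. There are a partition of the labels into at most $\lceil\omega^{-2}\rceil$ classes and an orientation $\theta$ such that $\theta_{xy}$ depends only on the classes of $x$ and $y$, and*
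$$\sum_xf_n\big(\beta^2\ell_x(\theta)\big)\ge\Psi-\omega\beta^2N .$$

*Proof.* In $\mathcal D$, replace $\max(z_x,z_y)$ by $\omega\log(e^{z_x/\omega}+e^{z_y/\omega})$. Let $z$ minimize the resulting function on $(0,1]^k$, and put $\theta_{xy}=(1+e^{(z_y-z_x)/\omega})^{-1}$. The first-order conditions say that each $z_x$ attains the minimum defining $f_n(\beta^2\ell_x(\theta))$. Also $\theta_{xy}z_x+\theta_{yx}z_y\ge\max(z_x,z_y)-\omega$. Hence
$$\sum_xf_n\big(\beta^2\ell_x(\theta)\big)\ge\mathcal D(z)-\tfrac12\omega\beta^2N\ge\Psi-\tfrac12\omega\beta^2N .$$
Round each $z_x$ up to a multiple of $\omega^2$, and let the rounded values define the classes. Each $\theta_{xy}$ changes by at most $\omega/4$. As $f_n$ is $\frac12$-Lipschitz, the sum changes by at most $\omega\beta^2N/4$. □

Fix $\omega$ and this $\theta$. The lower bound takes three steps.

*Step 1: separating correlated labels.* For $x,x'$ in the same class, put
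$$K^\theta_{xx'}=\sum_y\theta_{xy}\,\psi(x,y)\cdot\psi(x',y).$$
On each class, $0\preceq K^\theta\preceq2K$ and $K^\theta_{xx}=\ell_x(\theta)$. Each row has length at most $2\|K\|_{\rm op}$. By hypothesis, it therefore has only $n^{o(1)}$ entries of absolute value above $\omega N/k$. Greedy coloring splits the classes into $n^{o(1)}$ *groups* such that $|K^\theta_{xx'}|\le\omega N/k$ for distinct labels in one group.

Let $T=n^{o(1)}$ tend to infinity and bound the number of groups. Reserve for each group $G$ its own block of $|G|+\lfloor(n-k)/T\rfloor$ sites. Let $\mathcal C'\subseteq\mathcal C$ consist of the solutions that place each group inside its block.

*Step 2: comparison on $\mathcal C'$.* Consider a mean-field posterior for $\mathcal C'$. Its matrix $Q$ vanishes between different groups. Let $Q_G$ and $I_G$ be the blocks of $Q$ and of the identity, extended by zero. Then $0\preceq Q_G\preceq I_G$.

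The difference $[I_G,I_{G'}]-[Q_G,Q_{G'}]$ is at least $[I_G-Q_G,I_{G'}]$. It is also at least $[I_{G'}-Q_{G'},I_G]$. Average these two bounds with weights $\theta_{GG'}$ and $\theta_{G'G}$, and sum over ordered pairs of groups:
$$[D,D]-[Q,Q]\ge2\sum_{G,G'}\theta_{GG'}[I_G-Q_G,I_{G'}]=\sum_G\operatorname{tr}K^\theta(I_G-Q_G)\ge\sum_{x=1}^k\ell_x(\theta)(1-Q_{xx})-\omega N .$$
The last step uses that $Q$ is nonnegative and that the row of each label $x\ge1$ sums to $1$.

Let $L'$ be the linear cost in which placing $x$ at site $i$ costs an independent $\mathcal N(0,\ell_x(\theta))$ variable. The last sum is $\mathcal V_{L'}(\bar\nu)$, and $\operatorname{Var}L'(c)=N$. By (22), Theorem 1 applies to $(L',R)$ on $\mathcal C'$ with $\tau=\omega+2\delta$. Restricting the feasible set can only lower $F_R$. Letting $\varepsilon\to0$ slowly, we obtain
$$F_R(\beta)\ge F_{L'}(\beta)-\omega\beta^2N-o(\log m), \tag{24}$$
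where $F_{L'}$ is computed on $\mathcal C'$.

*Step 3: the linear problem.* Place the labels one at a time. Choose the site of $x$ among the free sites of its block, with probability proportional to its Boltzmann factor. Let $Y_x$ be the sum of these factors. The partition function of $L'$ is the expectation of $\prod_xY_x$ over this procedure. By Jensen's inequality, $F_{L'}(\beta)\ge\sum_x\mathbb E\log Y_x$.

The free sites are independent of the costs of $x$, so $Y_x$ is a REM partition function. If $x$ has at least $n/T^2$ free sites, then
$$\mathbb E\log Y_x\ge(1-o(1))f_n\big(\beta^2\ell_x(\theta)\big).$$
Here we use the REM formula $\mathbb E\log\sum_{i\le M}e^{b\sqrt{\log M}g_i}\sim\varphi(b)\log M$ for independent standard Gaussians (Derrida, 1981; Talagrand, 2003, Chapter 1). It is uniform for $b\le\sqrt2$ by monotonicity. For $b\ge\sqrt2$, the largest term alone gives the lower bound uniformly.

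No label has fewer than $n/T^2$ free sites if $k\le n/2$, and at most $n/T=o(k)$ labels do otherwise. For these labels we use $\mathbb E\log Y_x\ge0$. Since $f_n(v)\le\log n+\sqrt{2v\log n}$, the Cauchy–Schwarz inequality shows that their terms $f_n$ sum to $o(\log m)$.

Lemma 11 and (24) now give $F_R(\beta)\ge\Psi-2\omega\hat\beta^2\log m-o(\log m)$. Letting $\omega\to0$ completes the proof of Theorem 3. □

**Proof of Corollary 4.** (a) The $t_x$ have mean $1$, so their empirical distributions are tight and $\sqrt t$ is uniformly integrable. Along a subsequence with limit $\varrho$, the free energy in (12) tends to $\int\varphi(\hat\beta\sqrt t)\,d\varrho(t)$. Suppose this equals $\varphi(\alpha\hat\beta)$ for all $\hat\beta$. Letting $\hat\beta\to0$ gives $\int t\,d\varrho=\alpha^2$, and letting $\hat\beta\to\infty$ gives $\int\sqrt t\,d\varrho=\alpha$. So $\varrho$ is the point mass at $\alpha^2$. The converse is immediate. The two cliques have loads $(d-1)/2$ and $(2d-1)/2$, so their limit has two atoms.

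(b) Centering $V$ and $A$ changes the cost by a quantity that does not depend on $\pi$ and has mean $n^2\mu_V\mu_A$. We may thus assume that both matrices are standardized. Deleting their diagonals changes $\mathbb E\log Z$ by $O(\beta n)$.

Standard sub-Gaussian estimates (Vershynin, 2018) show that the following hold with probability $1-O(n^{-3})$:

- all entries of $A$ are $O(\sqrt{\log n})$;
- $\|A\|_{\rm op}=O(\sqrt n)$;
- all rows and columns have squared length $(1+o(1))n$.

The complementary event is negligible, since $|\log Z|\le\log n!+\beta\|V\|_F\|A\|_F$.

On the good event, condition on $A$ and take $\psi(x,y)=(A_{xy},A_{yx})/\log n$, at inverse temperature $\beta\log n$. Then $N\sim n^2/\log^2n$ and $\|K\|_{\rm op}=O(N/n)$. The orientation $\theta\equiv\frac12$ has all loads asymptotic to $N/n$. Hence $\frac1n\sum_xt_x^2\to1$, and (a) gives the stated limit.

Finally, the number of fixed points of a uniform permutation has second moment $2$. The expected variance of the original cost over uniform $\pi$ is therefore $(n^2-2)\sigma_V^2\sigma_A^2$. This matches the coefficient in (5). □

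## 6. Remarks, Conjectures and Future Work

We have not determined the exact free energy for every distance matrix. Outside the class of Theorem 3, the ratio $\Gamma_R/\Gamma_L$ depends on the matrix.

Minimum bisection shows that an exact answer must go beyond the REM. There $\Gamma_L\le n^{3/2}/(2\sqrt\pi)$, so Theorem 2 gives $\Gamma_R\le(\frac12\sqrt{2/\pi}+o(1))n^{3/2}$. Formula (5) has $\alpha^2=1/2$ and predicts the larger constant $\frac12\sqrt{\log2}$. The true constant comes from the Parisi formula (cf. Dembo et al., 2017). The following statement would reduce every parameter-rich assignment problem to a vector spin glass.

**Conjecture.** *In the Common Setting, multiply every multiplicity $n_x$ by an integer $M$ and keep $\hat\beta$ fixed. Then $F_R(\beta)/\log m$ changes by $o(1)$, uniformly in $M$.*

Two further questions remain. Lemma 6 holds for all functions of a solution, so extending Theorem 1 to costs of higher order needs only a substitute for Lemma 7. We also do not know the best constant that can replace $2/3$ in Theorem 5.

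## Appendix A. Non-Gaussian Weights

The following is a version of the usual Lindeberg argument (Carmona and Hu, 2006).

**Lemma 12.** *Let $R=\sum_aW_af_a$, where $|f_a|\le1$ and $\sum_af_a(c)^2\le N$ on $\mathcal C$. Assume (B) and $\log m\le\Lambda\le N$. Replacing the weights by standard Gaussians changes $F_R(\beta)$ by $O(\beta^3N)$ for $\beta\le t_0/4$. It changes $\Gamma_R$ by $O(N^{1/3}\Lambda^{2/3})$.*

*Proof.* Replace each weight by a Gaussian $G_a$ independently with probability $t$. The derivative of the free energy in $t$ is $\sum_a\mathbb E[u_a(G_a)-u_a(W_a)]$. Here $u_a(w)$ is the log-partition function with weight $a$ set to $w$.

Let $q_a(w)$ be the corresponding Gibbs average of $f_a^2$. Then
$$|u_a'''(w)|\le2\beta^3q_a(w),\qquad e^{-2\beta|w|}q_a(0)\le q_a(w)\le e^{2\beta|w|}q_a(0).$$
The first two moments of $G_a$ and $W_a$ agree. Taylor's formula and (B) therefore bound the $a$-th term by $O(\beta^3)\mathbb Eq_a(0)$. The lower bound on $q_a(w)$ shows that $\mathbb Eq_a(0)$ is at most $e^{2\beta}$ times the expected Gibbs average of $f_a^2$ in the interpolated system. These averages sum to at most $N$, which proves the first claim.

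The second claim follows from (2) with $\beta=(t_0/4)(\Lambda/N)^{1/3}$. □

## Appendix B. Proof of Theorem 5

Inequality (23) holds for every assignment problem. Apply Theorem 1 and Lemma 12 with $\Lambda=n\log n$ and the variance bound $n^2$ in place of $N$. This proves (13).

The algorithm is a blockwise version of the greedy procedures of Gamarnik and Li (2018) and Du et al. (2025). Fix a large integer $T$ and put $q=\lfloor n/T\rfloor/n$.

1. Form $T$ consecutive blocks of $qn$ sites, and $T$ disjoint uniformly random sets of $qn$ labels.
2. At stage $t=1,\dots,T$, assign the $t$-th set to the $t$-th block so as to minimize the cost of the pairs joining it to earlier blocks. This is a linear assignment problem.
3. Place any leftover labels arbitrarily.

Weights that are never inspected contribute zero in expectation, and each stage uses fresh weights. By Lemma 12 we may take the weights of a stage to be Gaussian, at a cost of $O(n^{4/3}\log n)$.

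At stage $t$, the rows of the cost matrix are then independent with covariance $\sum_y\psi(x,y)\cdot\psi(x',y)$, where $y$ runs over the labels already placed. By Hoeffding's inequality for sampling without replacement, the largest entrywise deviation of this matrix from $2(t-1)qK$ has expectation $O(\sqrt{n\log n})$.

If the increment variances of two centered Gaussian vectors of length $M$ differ by at most $v$, their expected maxima differ by at most $\sqrt{v\log M}$ (Chatterjee, 2005). Hence the Gaussian stage gains
$$\sqrt{2(t-1)q}\;\Gamma_q+O(n^{5/4}\log n).$$
Here $\Gamma_q$ is the optimal gain of (7) restricted to $qn$ sites and a uniformly random set of $qn$ labels.

It remains to compare $\Gamma_q$ with $q\Gamma_L$. Write $g_i=K^{1/2}z_i$ with $z_i$ standard Gaussian. Let $p_x(z)$ be the probability that a uniformly chosen minimizer of $L$ gives label $x$ to site $1$, conditionally on $z_1=z$. Then
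$$\sum_xp_x=1,\qquad \mathbb Ep_x=\frac1n,\qquad \Gamma_L=-n\sum_x\mathbb E\big[p_x(z_1)g_1(x)\big].$$

Fix $\rho\in(0,1)$ and put $\tilde p_x(z)=\mathbb E_{z'}\,p_x(\rho z+\sqrt{1-\rho^2}\,z')$, with $z'$ standard Gaussian. This preserves the first two identities and multiplies the right side of the third by $\rho$. Nelson's (1973) hypercontractive inequality $\|\tilde p_x\|_2\le\|p_x\|_{1+\rho^2}$ gives
$$\mathbb E\tilde p_x^2\le n^{-1-\sigma},\qquad \sigma=\frac{1-\rho^2}{1+\rho^2}.$$

On the restricted problem, the matrix $P_{ix}=\tilde p_x(z_i)/q$ has expected gain $q\rho\Gamma_L$. Each of its row and column sums has mean $1$ and variance at most $n^{-\sigma}/q$. Scale down the rows and then the columns whose sums exceed $1$, and fill in the deficits. This produces a doubly stochastic matrix. Its entrywise $\ell^1$ distance from $P$ is at most twice the total deviation of the row and column sums from $1$, so it is $O(n^{1-\sigma/2})$ in $L^2$.

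Since $\max_{i,x}|g_i(x)|$ is $O(\sqrt{n\log n})$ in $L^2$, Birkhoff's theorem yields
$$\Gamma_q\ge q\rho\,\Gamma_L-O\big(n^{3/2-\sigma/2}\sqrt{\log n}\big).$$
As $n\to\infty$ and then $T\to\infty$, the sum $\sum_tq\sqrt{2(t-1)q}$ tends to $2\sqrt2/3$. Taking $T$ large and $\rho$ close to $1$, the total gain is at least $(2\sqrt2/3-\varepsilon)\Gamma_L-O(n^{3/2-\xi})$ for some $\xi>0$. Combining this with (13), after decreasing $\varepsilon$, completes the proof. □

## References

Bates, E., Sohn, Y., 2025. Balanced multi-species spin glasses. arXiv:2507.06522.

Bolthausen, E., Kistler, N., 2006. On a nonhierarchical version of the generalized random energy model. Ann. Appl. Probab. 16, 1–14.

Boursier, J., Mourrat, J.-C., 2026. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.

Buhmann, J. M., 2010. Information theoretic model validation for clustering. In: ISIT, pp. 1398–1402.

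Buhmann, J. M., Dumazert, J., Gronskiy, A., Szpankowski, W., 2018. Posterior agreement for large parameter-rich optimization problems. Theoret. Comput. Sci. 745, 1–22.

Carmona, P., Hu, Y., 2006. Universality in Sherrington–Kirkpatrick's spin glass model. Ann. Inst. H. Poincaré Probab. Statist. 42, 215–222.

Chatterjee, S., 2005. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chen, H.-B., Issa, V., Mourrat, J.-C., 2026. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636.

Cheng, Y., Liu, Y., Tkocz, T., Xu, A., 2023. Typical values of extremal-weight combinatorial structures with independent symmetric weights. Electron. J. Combin. 30; arXiv:2211.12348.

Dembo, A., Montanari, A., Sen, S., 2017. Extremal cuts of sparse random graphs. Ann. Probab. 45, 1190–1217.

Derrida, B., 1981. Random-energy model: An exactly solvable model of disordered systems. Phys. Rev. B 24, 2613–2626.

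Du, H., Gong, S., Huang, R., 2025. The algorithmic phase transition of random graph alignment problem. Probab. Theory Related Fields 191.

Engler, F., Ko, J., 2026. Synchronization of enriched spin glasses. arXiv:2611.03587.

Frenk, J. B. G., van Houweninge, M., Rinnooy Kan, A. H. G., 1985. Asymptotic properties of the quadratic assignment problem. Math. Oper. Res. 10, 100–116.

Gamarnik, D., Li, Q., 2018. Finding a large submatrix of a Gaussian random matrix. Ann. Statist. 46, 2511–2561.

Hajek, B., 1990. Performance of global load balancing by local adjustment. IEEE Trans. Inform. Theory 36, 1398–1414.

*Interpolation is all you need: mean-field spin-glasses beyond convexity*, 2026. arXiv:2612.24240.

Issa, V., 2024. Existence and uniqueness of permutation-invariant optimizers for Parisi formula. arXiv preprint.

Jerrum, M., Sinclair, A., Vigoda, E., 2004. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. J. ACM 51, 671–697.

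Lee, D., Pernice, F., Rajaraman, A., Zadik, I., 2025. The fundamental limits of recovering planted subgraphs. In: COLT.

Montanari, A., 2008. Estimating random variables from random sparse observations. Eur. Trans. Telecommun. 19, 385–403.

Mourrat, J.-C., 2023. Free energy upper bound for mean-field vector spin glasses. Ann. Inst. H. Poincaré Probab. Statist. 59; arXiv:2010.09114.

Nelson, E., 1973. The free Markoff field. J. Funct. Anal. 12, 211–227.

Panchenko, D., 2018. Free energy in the mixed $p$-spin models with vector spins. Ann. Probab. 46, 865–896.

Paul, G., Shao, J., Stanley, H. E., 2011. The random quadratic assignment problem. arXiv:1101.0779.

Raghavendra, P., Tan, N., 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA, pp. 373–387.

Ruelle, D., 1987. A mathematical reformulation of Derrida's REM and GREM. Comm. Math. Phys. 108, 225–239.

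Szpankowski, W., 1995. Combinatorial optimization problems for which almost every algorithm is asymptotically optimal. Optimization 33, 359–368.

Talagrand, M., 2003. Spin Glasses: A Challenge for Mathematicians. Springer.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.
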